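# ON THE PROBABILITY OF SPURIOUS STATIONARY POINTS OF THE DUAL GAP FUNCTION FOR WEAKLY COUPLED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible quasi-variational inequality (QVI) with an affine operator and a constraint mapping with closed convex graph has a smooth dual gap function whose zeros yield solutions. This function may also have other, spurious, stationary points. We ask how often this happens. Suppose that the operator is strongly monotone, that the constraint mapping has a bounded range, and that its domain is large compared with this range (weak coupling). We shift the argument of the constraint mapping by a Gaussian vector. Outside an event of explicitly bounded probability, the dual gap function then has exactly one stationary point, this point yields the unique solution, and both the gradient method and the projection method converge linearly. The probability bound depends on the dimension only through a Gaussian mean width, and it requires no smoothness or rank condition on the constraints. Examples with spurious local minima show that its order in this width is optimal.

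**Key Words:** Quasi-variational inequality, graph-convex mapping, dual gap function, stationary point, smoothed analysis, maximal inequality, projection method.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a function, and let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed, convex, possibly empty values. The *quasi-variational inequality (QVI)* asks for a point $x\in S(x)$ with
$$F(x)^T(z-x)\ge0\qquad\forall z\in S(x).\tag{1}$$
For affine $F$ and graph-convex $S$, Dietrich [6] and Harms, Hoheisel, and Kanzow [12] used nonconvex duality to construct the *dual gap function* $d_\alpha^*$. It is nonnegative and continuously differentiable on $\mathbb R^n$, and each of its zeros yields a solution of (1). We call a stationary point *spurious* if it is not a zero. The authors of [12] exhibit spurious points for $F(x)=x$ and report that they found no condition excluding them. Their numerical runs, however, never ended at such a point.

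For constant $S$, a positive definite Jacobian of $F$ rules out spurious stationary points of the primal regularized gap function, see Fukushima [10]. Bigi and Passacantando [5] obtain results of this kind for variable $S$ under additional monotonicity assumptions on the constraints. The standard theory of uniqueness and linear convergence, due to Noor and Oettli [17] and Nesterov and Scrimali [16], assumes instead that the projections satisfy
$$\|P_{S(x)}(p)-P_{S(\tilde x)}(p)\|\le\kappa\|x-\tilde x\|\qquad\forall x,\tilde x,p\tag{2}$$
with a small $\kappa$. This is restrictive unless the sets $S(x)$ are translates of one another, cf. Wachsmuth [21]. Recently, Jardim, Sagastizábal, and Solodov [13] have worked with calmness assumptions at a solution, which, as they point out, are not easy to verify.

We will see that even (2), with an arbitrarily small $\kappa$, does not prevent spurious local minima of $d_\alpha^*$. Moreover, these minima can persist for an open set of data, so no genericity argument removes them. This suggests a quantitative question: *for what proportion of the shifts $x\mapsto S(x+a)$ of a given constraint mapping does the dual gap function have a spurious stationary point?*

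We answer this question when $F$ is affine and strongly monotone, $S$ has a closed convex graph and a bounded range, and a coupling parameter $\omega$ is small. This parameter is a Gaussian mean width that measures the inverse size of the domain of $S$. Let $a$ be centered Gaussian with covariance $\sigma^2I$. Theorem 5.3 shows that, except with probability at most
$$C\,\frac{\omega}{\sigma}+2\sigma\omega,$$
the function $d_\alpha^*$ has a single stationary point, which is a zero, and the gradient and projection methods converge linearly. The second term only accounts for shifts that come near the boundary of the domain. The constant $C$ is explicit and depends only on $\alpha$, the constants of $F$, and the diameter of the range. For $m$ linear constraints with a Slater point, $\omega$ grows at most like $\sqrt{\log m}$, and no Hoffman constant enters. Theorem 6.1 gives examples, in every dimension $n\ge2$, in which spurious local minima occur with probability of order $\omega/\sigma$ as $\omega\to0$. We know of no earlier estimate for this probability.

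The perturbation model follows the smoothed analysis of Spielman and Teng [20]. Smoothed running times for variational inequalities on a fixed set, exponential in the dimension, are obtained in [3]. Our proof uses a variant of Minty's parametrization [15], which Drusvyatskiy and Lewis [7] have applied to generic convex optimization. It also uses a quantitative, one-sided counterpart of Mignot's differentiability theorem for monotone mappings [14]. Two ideas in that step are borrowed. One-sided difference quotients are controlled by the symmetric part of the derivative, as in [2], and Ornstein–Uhlenbeck maximal functions give dimension-free Lipschitz-type estimates, as in [1, 19].

Section 2 collects known results, and Section 3 proves the estimate for monotone mappings. Section 4 deduces that most shifts satisfy a regularity condition at one point. Section 5 shows that this condition controls all stationary points of $d_\alpha^*$. Lower bounds follow in Section 6 and some comments in Section 7.

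Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B$ is the closed unit ball. The projection onto a closed convex set $C$ is $P_C$, and its normal cone is $N_C$. We write $\gamma$ for a standard Gaussian vector in $\mathbb R^n$ and $\Gamma$ for its distribution.

## 2 Preliminaries

We first recall the dual gap function. Let $F(x)=Ax+b$, let $\operatorname{gph}S$ be closed and convex, and let $X:=\{x\mid x\in S(x)\}$ be nonempty. For $\alpha>0$, put
$$\Phi_\alpha(x):=\frac\alpha2\inf_{z\in S(x)}\Big\|z-x+\frac1\alpha F(x)\Big\|^2,$$
$$f_\alpha(x):=\frac\alpha2\|x\|^2+\frac1{2\alpha}\|F(x)\|^2+\delta_X(x),\qquad h_\alpha(x):=\frac\alpha2\|x\|^2+\Phi_\alpha(x),$$
where $\delta_X$ is the indicator function of $X$. On $X$, the difference $g_\alpha:=f_\alpha-h_\alpha$ is the regularized gap function. The dual gap function is the difference of conjugates $d_\alpha^*:=h_\alpha^*-f_\alpha^*$. We also use
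$$Q_\alpha:=\alpha I+\tfrac1\alpha A^TA,\qquad q_\alpha:=\tfrac1\alpha A^Tb.$$
The following facts are contained in [12, Section 3].

**Lemma 2.1** *In the above setting, the following statements hold:*

*(a) The functions $f_\alpha$ and $h_\alpha$ are proper, lower semicontinuous, and strongly convex with modulus $\alpha$.*

*(b) We have $\nabla f_\alpha^*(y)=x^f(y)$ and $\nabla h_\alpha^*(y)=x^h(y)$. Here $x^f(y)$ minimizes $f_\alpha(x)-y^Tx$, and $(x^h(y),z^h(y))$ is the unique solution of*
$$\min\ \frac\alpha2\Big\|x-\frac1\alpha y\Big\|^2+\frac\alpha2\Big\|z-x+\frac1\alpha F(x)\Big\|^2\quad\text{s.t.}\quad(x,z)\in\operatorname{gph}S.$$

*(c) We have $d_\alpha^*(y)\ge0$, with equality if and only if $x^f(y)=x^h(y)=z^h(y)$. In this case, the common vector solves the QVI.*

Fenchel's inequality for $h_\alpha$ gives
$$d_\alpha^*(y)\ge g_\alpha(x^f(y)),\quad\text{with equality if }\nabla d_\alpha^*(y)=0.\tag{3}$$

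A mapping $J$ is *firmly nonexpansive* if $\|J(p)-J(\tilde p)\|^2\le(J(p)-J(\tilde p))^T(p-\tilde p)$ on its domain. We need the following extension theorem, see [4].

**Lemma 2.2** *A firmly nonexpansive mapping from a nonempty subset of $\mathbb R^n$ into a closed convex set $K\subset\mathbb R^n$ has a firmly nonexpansive extension $\mathbb R^n\to K$.*

A seminorm $\rho$ is the support function of the symmetric compact convex set
$$K_\rho:=\{u\mid u^Tv\le\rho(v)\ \ \forall v\},$$
and $\mathbb E\rho(\gamma)$ is the Gaussian mean width of $K_\rho$. Since $\mathbb E|u^T\gamma|=\sqrt{2/\pi}\,\|u\|$, we have
$$\|u\|\le\sqrt{\pi/2}\;\mathbb E\rho(\gamma)\quad\forall u\in K_\rho,\qquad\rho(v)\le\sqrt{\pi/2}\;\mathbb E\rho(\gamma)\,\|v\|\quad\forall v.\tag{4}$$

For a bounded Borel function $\psi\ge0$, the Ornstein–Uhlenbeck semigroup and its ergodic maximal function are
$$O_t\psi(p):=\mathbb E\,\psi\big(e^{-t}p+\sqrt{1-e^{-2t}}\,\gamma\big),\qquad\mathcal M\psi(p):=\sup_{\tau>0}\frac1\tau\int_0^\tau O_t\psi(p)\,dt.$$

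**Lemma 2.3** *For every $c>0$, we have $\Gamma\{\mathcal M\psi>c\}\le\frac1c\int\psi\,d\Gamma$.*

This is Hopf's maximal inequality. Its discrete form [11] applies to the Markov operators $O_{1/k}$, which preserve $\Gamma$. The stated form follows as $k\to\infty$ by Riemann sums and Fatou's lemma, since $t\mapsto O_t\psi(p)$ is bounded and continuous on $(0,\infty)$.

## 3 A Gaussian Estimate for Monotone Mappings

For a continuous mapping $J:\mathbb R^n\to\mathbb R^n$ and $\varepsilon>0$, consider the closed set
$$\mathcal G_\varepsilon:=\big\{p\ \big|\ (J(p+v)-J(p))^Tv\le\varepsilon\|v\|^2\ \ \forall v\in\mathbb R^n\big\}.$$
We show that this set is large if $J$ is monotone and its range has small mean width.

**Lemma 3.1** *Let $\rho$ be a seminorm, $m:=\mathbb E\rho(\gamma)$, and let $J:\mathbb R^n\to K_\rho$ be monotone and Lipschitz continuous. Then $\Gamma(\mathbb R^n\setminus\mathcal G_\varepsilon)\le100\,m/\varepsilon$.*

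**Proof.** We may assume $\varepsilon\ge100m$. Let $\psi\ge0$ be a bounded Borel representative of $\operatorname{div}J$. Gaussian integration by parts gives
$$\int\psi\,d\Gamma=\mathbb E[J(\gamma)^T\gamma]\le m.\tag{5}$$
Fix $p$, and let $v=r\nu$ with $r>0$ and $\|\nu\|=1$. Put $J_\pm:=J(p\pm v)$. By monotonicity,
$$(J_+-J(p))^Tv\le(J_+-J_-)^Tv,$$
so it suffices to estimate the right-hand side. If $r\ge1/4$, then (4) bounds it by $\sqrt{2\pi}\,mr\le11mr^2\le\varepsilon r^2$. Hence let $r<1/4$.

For $t>0$, put $s:=\sqrt{1-e^{-2t}}$ and $Y:=e^{-t}p+s\gamma$. Decompose $\gamma=\gamma_1\nu+\gamma_\perp$ with $\gamma_\perp\perp\nu$. Monotonicity between $Y$ and $p\pm v$, together with $1-e^{-t}\le s^2$, yields
$$(J(Y)-J_\pm)^T(s\gamma\mp v)\ge(1-e^{-t})(J(Y)-J_\pm)^Tp\ge-2s^2\rho(p).$$
We integrate these two inequalities over the disjoint events $E_\pm:=\{\pm s\gamma_1>r\}$ and add them. Since $\mathbb E[1_{E_\pm}(s\gamma\mp v)]=\pm\mathbb E(s\gamma_1-r)_+\,\nu$, we obtain
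$$\mathbb E(s\gamma_1-r)_+\cdot(J_+-J_-)^T\nu\le\mathbb E[J(Y)^TW]+2s^2\rho(p),\tag{6}$$
where $W:=1_{E_+}(s\gamma-v)+1_{E_-}(s\gamma+v)$.

Now observe that
$$s\gamma-W=P_{[-r,r]}(s\gamma_1)\,\nu+1_{\{|s\gamma_1|\le r\}}\,s\gamma_\perp=:W_1+W_2.$$
Let $Y_1$ and $Y_2$ arise from $Y$ by the reflections $\gamma_1\mapsto-\gamma_1$ and $\gamma_\perp\mapsto-\gamma_\perp$, respectively. The $i$-th reflection preserves $\Gamma$ and changes the sign of $W_i$. Moreover, $W_i$ is a nonnegative multiple of $Y-Y_i$. Therefore
$$\mathbb E[J(Y)^TW_i]=\tfrac12\mathbb E[(J(Y)-J(Y_i))^TW_i]\ge0\qquad(i=1,2).$$
Another integration by parts now shows that
$$\mathbb E[J(Y)^TW]\le\mathbb E[J(Y)^Ts\gamma]=s^2O_t\psi(p).\tag{7}$$

For $2r\le s\le4r$, we have
$$\mathbb E(s\gamma_1-r)_+\ge\mathbb E\big[(s\gamma_1-r)1_{\{\gamma_1>0\}}\big]=\frac s{\sqrt{2\pi}}-\frac r2\ge\frac{s^2}{15r}.$$
By concavity, the last inequality only needs to be checked at the two endpoints. Thus (6) and (7) give
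$$(J_+-J_-)^Tv\le15r^2\big(O_t\psi(p)+2\rho(p)\big)\qquad\forall t\in[t_1,t_2],$$
where $t_1:=-\frac12\log(1-4r^2)$ and $t_2:=-\frac12\log(1-16r^2)$. Convexity of $-\log(1-\cdot)$ implies $t_1\le t_2/4$. Averaging over $[t_1,t_2]$ therefore yields
$$(J_+-J_-)^Tv\le\big(20\,\mathcal M\psi(p)+30\,\rho(p)\big)r^2.$$
Consequently, $p\notin\mathcal G_\varepsilon$ implies $\mathcal M\psi(p)>\varepsilon/40$ or $\rho(p)>\varepsilon/60$. By Lemma 2.3, (5), and Markov's inequality, these two sets have measure at most $40m/\varepsilon$ and $60m/\varepsilon$. $\square$

In our application, the random vector is $p-2J(p)$ rather than $p$. The next result transfers the estimate accordingly.

**Proposition 3.2** *Let $\rho$ and $m$ be as in Lemma 3.1, let $J:\mathbb R^n\to K_\rho$ be firmly nonexpansive, and let $0<\varepsilon\le1/16$. Then $\mathcal A:=(I-2J)(\mathcal G_\varepsilon)$ is closed, and the following statements hold:*

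*(a) For $a\in\mathcal A$, the equation $p-2J(p)=a$ has exactly one solution in $\mathbb R^n$.*

*(b) For every $\sigma>0$, we have $\mathbb P(\sigma\gamma\notin\mathcal A)\le101\,m/(\sigma\varepsilon)$.*

**Proof.** The set $\mathcal A$ is closed because $\mathcal G_\varepsilon$ is closed and $J$ is bounded and continuous.

(a) For $p\in\mathcal G_\varepsilon$, firm nonexpansiveness gives $\|J(p+v)-J(p)\|\le\sqrt\varepsilon\|v\|\le\|v\|/4$. Hence $p+v$ and $p$ have the same image under $I-2J$ only if $v=0$.

(b) Replacing $J$ by $J(\sigma\,\cdot)/\sigma$ and $\rho$ by $\rho/\sigma$, we may take $\sigma=1$. We may then also assume $m\le1$.

Let $J$ be differentiable at $p\in\mathcal G_\varepsilon$, and write $I-2J'(p)=B+N$ with $B$ symmetric and $N$ skew-symmetric. The eigenvalues of $B$ lie in $[1-2\varepsilon,1]$. Since $B^{-1/2}NB^{-1/2}$ is skew-symmetric, we get
$$\det(I-2J'(p))=\det B\cdot\det(I+B^{-1/2}NB^{-1/2})\ge\det B\ge1-2\operatorname{div}J(p).$$
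By (4), the ratio of the Gaussian densities at $p-2J(p)$ and at $p$ satisfies
$$\exp\big(2p^TJ(p)-2\|J(p)\|^2\big)\ge1-2\rho(p)-\pi m^2.$$
Both left-hand sides are positive, and $(1-c_1)_+(1-c_2)_+\ge1-c_1-c_2$ for $c_1,c_2\ge0$. Hence (a), the area formula [8, Section 3.3], and (5) give
$$\Gamma(\mathcal A)\ge\int_{\mathcal G_\varepsilon}\big(1-2\operatorname{div}J-2\rho-\pi m^2\big)\,d\Gamma\ge\Gamma(\mathcal G_\varepsilon)-4m-\pi m^2.$$
As $4m+\pi m^2\le m/\varepsilon$, the assertion follows from Lemma 3.1. $\square$

## 4 Regular Shifts

For $a\in\mathbb R^n$, let $\mathrm{QVI}(a)$ denote problem (1) with $S$ replaced by $x\mapsto S(x+a)$. Its feasible set is $X_a:=\{x\mid x\in S(x+a)\}$. The following assumption is in force in this section and the next.

**Assumption 4.1**

*(a) $F(x)=Ax+b$, where $v^TAv\ge\mu\|v\|^2$ for all $v$ and some $\mu>0$. We put $L:=\|A\|$.*

*(b) The graph $G:=\operatorname{gph}S$ is closed and convex, and $Z:=\operatorname{cl}\bigcup_xS(x)$ is bounded. We fix $R,\beta>0$ with $\operatorname{diam}Z\le R$ and $\|F(z)\|\le\beta$ for all $z\in Z$.*

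*(c) There are a point $\hat x\in Z$ and a seminorm $\ell$ such that $S(\hat x+v)\ne\emptyset$ whenever $\ell(v)\le2$.*

We call
$$\omega:=\mathbb E\,\ell(\gamma)$$
the *coupling parameter*. For instance, let $S(x)=S_0(\lambda x)$, where $S_0$ satisfies (b) and its domain contains the ball $3\delta\mathbb B$. For small $\lambda>0$, we may take $\ell(v)=\lambda\|v\|/\delta$, so that $\omega$ is proportional to $\lambda$.

It is essential here that [12] admits empty values. Indeed, suppose that (b) holds and that $S$ has no empty values. Given $z\in S(x)$ and any $\tilde x$, choose $z_k\in S(x+k(\tilde x-x))$. Then $(1-\frac1k)z+\frac1kz_k\in S(\tilde x)$, and $k\to\infty$ shows that $S$ is constant.

Consider the open convex set $\Omega:=\{\xi\mid\ell(\xi-\hat x)<1\}$. For $\xi\in\Omega$, let $T(\xi)$ be the unique solution of the variational inequality with operator $F$ on the set $S(\xi)$, see [9, Theorem 2.3.3].

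**Lemma 4.2** *There is a mapping $U:\Omega\to K_{\beta R\ell}$ such that*
$$\big(U(\xi),-F(T(\xi))\big)\in N_G\big(\xi,T(\xi)\big)\qquad\forall\xi\in\Omega.\tag{8}$$
*Moreover, the following statements hold:*

*(a) $\mu\|T(\xi)-T(\tilde\xi)\|^2\le(U(\xi)-U(\tilde\xi))^T(\xi-\tilde\xi)$ for all $\xi,\tilde\xi\in\Omega$.*

*(b) If $a+Z\subset\Omega$, then $\mathrm{QVI}(a)$ is solvable, and its solutions are the points $x\in Z$ with $x=T(x+a)$.*

**Proof.** Fix $\xi\in\Omega$ and put $z:=T(\xi)$. The function $\theta(\tilde\xi):=\inf_{\tilde z\in S(\tilde\xi)}F(z)^T\tilde z$ is convex and finite on $\Omega$, and $\theta(\xi)=F(z)^Tz$. Let $U(\xi)$ be a subgradient of $\theta$ at $\xi$. Then
$$U(\xi)^T(\tilde\xi-\xi)\le F(z)^T(\tilde z-z)\qquad\forall(\tilde\xi,\tilde z)\in G,$$
which is (8). If $\ell(v)\le1$, then $S(\xi+v)\neq\emptyset$, and this inequality gives $U(\xi)^Tv\le\beta R$. Hence $U(\xi)\in K_{\beta R\ell}$.

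Statement (a) follows from (8), the monotonicity of $N_G$, and the strong monotonicity of $F$. Since $U$ is bounded, (a) shows that $T$ is continuous. All feasible points of $\mathrm{QVI}(a)$ lie in the compact convex set $Z$, so (b) follows from the definition of $T$ and Brouwer's theorem. $\square$

We fix such a mapping $U$. It may have jumps, and $T$ need not be a contraction. The following condition only compares all points of $\Omega$ with a single one.

**Definition 4.3** *Let $0<\kappa\le1/2$. A shift $a$ is called $\kappa$-regular if $a+Z+\frac{2R}\kappa\mathbb B\subset\Omega$ and $\mathrm{QVI}(a)$ has a solution $\bar x$ such that $\bar\xi:=\bar x+a$ satisfies*
$$(U(\xi)-U(\bar\xi))^T(\xi-\bar\xi)\le\mu\kappa^2\|\xi-\bar\xi\|^2\qquad\forall\xi\in\Omega.\tag{9}$$

**Theorem 4.4** *Let Assumption 4.1 hold, and let $0<\kappa\le1/2$ satisfy $7R\omega\le\kappa$. Then there is a closed set $\mathcal A\subset\mathbb R^n$ such that every $a\in\mathcal A$ with $\ell(a)\le1/2$ is $\kappa$-regular, and*
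$$\mathbb P(\sigma\gamma\notin\mathcal A)\le\frac{404}{\kappa^2}\cdot\frac{\beta R\,\omega}{\mu\sigma}\qquad\forall\sigma>0.$$

**Proof.** Define
$$p(\xi):=\xi-T(\xi)+\frac1{2\mu}U(\xi)\qquad(\xi\in\Omega),$$
and let $\Delta$ denote differences between two points of $\Omega$. Then
$$\Delta U^T\Delta p=\Delta U^T\Delta\xi-\Delta U^T\Delta T+\frac1{2\mu}\|\Delta U\|^2.$$
Completing the square in two ways and using Lemma 4.2 (a), we obtain
$$\Delta U^T\Delta p\ge\mu\|\Delta p-\Delta\xi\|^2+\frac1{4\mu}\|\Delta U\|^2,\tag{10}$$
$$\Delta U^T\Delta p\ge\Delta U^T\Delta\xi-\frac\mu2\|\Delta T\|^2\ge\frac12\Delta U^T\Delta\xi.\tag{11}$$
By (10), the formula $J(p(\xi)):=U(\xi)/(4\mu)$ defines a single-valued, firmly nonexpansive mapping on $p(\Omega)$. Its values lie in $K_\rho$ for $\rho:=\beta R\ell/(4\mu)$. We extend it to $J:\mathbb R^n\to K_\rho$ by Lemma 2.2. Let $\mathcal A$ be the set from Proposition 3.2 with $\varepsilon:=\kappa^2/16$. Part (b) of that proposition is the asserted probability bound.

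Now let $a\in\mathcal A$ with $\ell(a)\le1/2$. For $\xi\in a+Z+\frac{2R}\kappa\mathbb B$, (4) gives
$$\ell(\xi-\hat x)\le\frac12+\sqrt{\frac\pi2}\,\omega\Big(R+\frac{2R}\kappa\Big)\le\frac12+\sqrt{\frac\pi2}\cdot\frac5{14}<1,$$
so that $\xi\in\Omega$. By Lemma 4.2 (b), $\mathrm{QVI}(a)$ has a solution $\bar x$. Put $\bar\xi:=\bar x+a$ and $\bar p:=p(\bar\xi)$. Then
$$\bar p-2J(\bar p)=\bar\xi-T(\bar\xi)=a,$$
and Proposition 3.2 (a) forces $\bar p\in\mathcal G_\varepsilon$.

For differences between any $\xi\in\Omega$ and $\bar\xi$, this means that $\Delta U^T\Delta p\le\frac14\mu\kappa^2\|\Delta p\|^2$. From (10), we get $\|\Delta p-\Delta\xi\|\le\frac14\|\Delta p\|$, and hence $\|\Delta p\|\le\frac43\|\Delta\xi\|$. Finally, (11) yields $\Delta U^T\Delta\xi\le\frac89\mu\kappa^2\|\Delta\xi\|^2$, which implies (9). $\square$

For a regular shift, the usual convergence estimates derived from (2) hold without that assumption.

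**Proposition 4.5** *Let $a$ be $\kappa$-regular, with $\bar x$ as in Definition 4.3, and let $x+a\in\Omega$. Then the following statements hold:*

*(a) $\|T(x+a)-\bar x\|\le\kappa\|x-\bar x\|$. In particular, $\bar x$ is the only solution of $\mathrm{QVI}(a)$.*

*(b) For $0<\tau\le1/(2\mu)$, we have*
$$\|P_{S(x+a)}(x-\tau F(x))-\bar x\|\le\Big(\kappa+\sqrt{1-2\tau\mu+\tau^2L^2}\Big)\|x-\bar x\|.$$

**Proof.** (a) Combine (9) with Lemma 4.2.

(b) Put $\xi:=x+a$, $v:=x-\bar x$, $z_v:=T(\xi)$, and $z:=P_{S(\xi)}(\bar x-\tau F(\bar x))$. Since $z_v\in S(\xi)$, the definition of the projection gives
$$\|z-\bar x\|^2+2\tau F(\bar x)^T(z-\bar x)\le\|z_v-\bar x\|^2+2\tau F(\bar x)^T(z_v-\bar x).$$
By (8) at $\bar\xi$, we have $F(\bar x)^T(z-\bar x)\ge U(\bar\xi)^Tv$. By (8) at $\xi$ and strong monotonicity,
$$F(\bar x)^T(z_v-\bar x)\le U(\xi)^Tv-\mu\|z_v-\bar x\|^2.$$
Together with (9) and (a), this yields
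$$\|z-\bar x\|^2\le(1-2\tau\mu)\|z_v-\bar x\|^2+2\tau\mu\kappa^2\|v\|^2\le\kappa^2\|v\|^2.$$
The claim follows because $P_{S(\xi)}$ is nonexpansive and $\|I-\tau A\|^2\le1-2\tau\mu+\tau^2L^2$. $\square$

## 5 Stationary Points of the Dual Gap Function

From now on, $d_\alpha^*$ is the dual gap function of $\mathrm{QVI}(a)$. Its stationary points involve normals to $G$ that are not of the form (8). We therefore show first that (9) controls these normals as well. For a $\kappa$-regular shift, we write
$$\bar u:=U(\bar\xi),\qquad\bar w:=-F(\bar x).$$

**Lemma 5.1** *Let $a$ be $\kappa$-regular, let $(u,w)\in N_G(x+a,z)$, and suppose that $\max\{\|x-\bar x\|,\|z-\bar x\|\}\le D\le2R$. Then*
$$\|u-\bar u\|\le\frac\kappa{1-\kappa}\big(2\|w-\bar w\|+\mu D\big).$$

**Proof.** The case $D=0$ follows by a limit, so let $D>0$ and $u\ne\bar u$. Let $v$ be the vector of length $D/\kappa$ in the direction $u-\bar u$. Then $\bar\xi+v\in\Omega$, and we may put
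$$z_v:=T(\bar\xi+v),\qquad u_v:=U(\bar\xi+v),\qquad w_v:=-F(z_v).$$
We test the normals at the three points $(\bar\xi,\bar x)$, $(x+a,z)$, $(\bar\xi+v,z_v)$ cyclically:
$$\begin{aligned}
\bar u^T(x-\bar x)+\bar w^T(z-\bar x)&\le0,\\
u^T(v-x+\bar x)+w^T(z_v-z)&\le0,\\
-u_v^Tv+w_v^T(\bar x-z_v)&\le0.
\end{aligned}$$
Adding these inequalities and using (9) and the monotonicity of $F$, we obtain
$$(u-\bar u)^T(v-x+\bar x)+(w-\bar w)^T(z_v-z)\le(u_v-\bar u)^Tv+(w_v-\bar w)^T(z_v-\bar x)\le\mu D^2.$$
Proposition 4.5 (a) gives $\|z_v-z\|\le2D$. Hence
$$\|u-\bar u\|\Big(\frac D\kappa-D\Big)\le2D\|w-\bar w\|+\mu D^2,$$
which is the assertion. $\square$

The next result is a deterministic error bound. It uses the constants
$$\chi:=\frac{L(\alpha+L)}{\mu^2},\qquad C_\alpha:=\frac{16\|Q_\alpha\|^2(\alpha+L)}{\mu^2}.$$

**Proposition 5.2** *Let $a$ be $\kappa$-regular with $\kappa\le1/(45\chi)$, and put $\bar y:=Q_\alpha\bar x+q_\alpha+\bar u+\bar w$. Then $d_\alpha^*(\bar y)=0$, $\nabla f_\alpha^*(\bar y)=\bar x$, and*
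$$\|\nabla d_\alpha^*(y)\|\ge\min\Big\{R,\ \frac{\|y-\bar y\|}{C_\alpha}\Big\}\qquad\forall y\in\mathbb R^n.\tag{12}$$

**Proof.** We first verify that
$$N_{X_a}(\tilde x)=\{\tilde u+\tilde w\mid(\tilde u,\tilde w)\in N_G(\tilde x+a,\tilde x)\}\qquad\forall\tilde x\in X_a.\tag{13}$$
The inclusion "$\supset$" is immediate. For $\nu\in N_{X_a}(\tilde x)$, the function $\theta(c):=\inf\{-\nu^Tx\mid x\in X_c\}$ is convex, and it is finite near $a$ by Lemma 4.2 (b). A subgradient $\tilde u$ of $\theta$ at $a$ satisfies
$$-\nu^Tz\ge\theta(\xi-z)\ge-\nu^T\tilde x+\tilde u^T(\xi-z-a)\qquad\forall(\xi,z)\in G.$$
This says that $(\tilde u,\nu-\tilde u)\in N_G(\tilde x+a,\tilde x)$, and (13) follows.

Given $y$, write
$$x:=x^h(y),\quad z:=z^h(y),\quad\tilde x:=x^f(y),\quad r:=x-z,\quad e:=x-\tilde x=\nabla d_\alpha^*(y).$$
By (13), the necessary and sufficient optimality conditions of the two convex problems in Lemma 2.1 (b) read
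$$y=Q_\alpha x+q_\alpha+u+w-A^Tr,\qquad w=\alpha r-F(x),\qquad(u,w)\in N_G(x+a,z),\tag{14}$$
$$y=Q_\alpha\tilde x+q_\alpha+\tilde u+\tilde w,\qquad(\tilde u,\tilde w)\in N_G(\tilde x+a,\tilde x).\tag{15}$$
For $y=\bar y$, they hold with $x=z=\tilde x=\bar x$. Thus Lemma 2.1 gives the first two assertions.

To prove (12), assume $\|e\|\le R$. Put
$$q:=\|Q_\alpha\|=\alpha+\frac{L^2}\alpha,\qquad\Lambda:=\frac{\alpha+L}\mu,\qquad\Theta:=\frac{(q+L)\|e\|+\|u-\bar u\|+\|\tilde u-\bar u\|}\mu.$$
Note that $q\ge2L\ge2\mu$, $1\le\Lambda\le\chi$, and $\|e\|\le\Theta$. We bound all other quantities by multiples of $\Theta$.

Subtracting (15) from (14) gives
$$A^Tr=Q_\alpha e+(u-\tilde u)+(w-\tilde w).\tag{16}$$
Since $z-\tilde x=e-r$, the monotonicity of $N_G$ and (16) imply
$$(w-\tilde w)^Tr\le(u-\tilde u+w-\tilde w)^Te=(A^Tr-Q_\alpha e)^Te\le L\|r\|\|e\|.$$
Taking the inner product of (16) with $r$, we conclude that $\|r\|\le\Theta$.

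Next, we have $w-\bar w=\alpha r-A(x-\bar x)$. Monotonicity of $N_G$ between $(x+a,z)$ and $(\bar\xi,\bar x)$ gives
$$0\le(u-\bar u)^T(x-\bar x)+\big(\alpha r-A(x-\bar x)\big)^T(x-\bar x-r).$$
Hence $\mu\|x-\bar x\|\le\|u-\bar u\|+(\alpha+L)\|r\|$, and therefore
$$\|x-\bar x\|\le2\Lambda\Theta,\qquad\|z-\bar x\|\le3\Lambda\Theta,\qquad\|\tilde x-\bar x\|\le3\Lambda\Theta.$$
It follows that $\|w-\bar w\|\le(\alpha+2L\Lambda)\Theta$, while (16) gives $\|w-\tilde w\|\le(L+\mu)\Theta$. Thus both $\|w-\bar w\|$ and $\|\tilde w-\bar w\|$ are at most $4\mu\chi\Theta$.

Since $z,\tilde x,\bar x\in Z$ and $\|e\|\le R$, the points $x,z,\tilde x$ lie within distance $2R$ of $\bar x$. We may therefore apply Lemma 5.1 to both normals, with $D:=\min\{2R,3\Lambda\Theta\}$. This yields
$$\max\{\|u-\bar u\|,\|\tilde u-\bar u\|\}\le\frac\kappa{1-\kappa}\,11\mu\chi\Theta\le\frac{\mu\Theta}4.$$
Inserting this into the definition of $\Theta$, we get $\Theta\le2(q+L)\|e\|/\mu\le3q\|e\|/\mu$. Finally, (15) gives
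$$\|y-\bar y\|\le\Big(3q\Lambda+\frac\mu4+4\mu\chi\Big)\Theta\le\frac{41}8q\Lambda\Theta\le C_\alpha\|e\|.\qquad\square$$

We can now state the main result.

**Theorem 5.3** *Let Assumption 4.1 hold, let $\alpha>0$, and suppose that $315\,\chi R\omega\le1$. Then there is a closed set $\mathcal A\subset\mathbb R^n$ with*
$$\mathbb P(\sigma\gamma\notin\mathcal A)\le10^6\chi^2\,\frac{\beta R}\mu\cdot\frac\omega\sigma\qquad\forall\sigma>0\tag{17}$$
*such that the following statements hold for every $a\in\mathcal A$ with $\ell(a)\le1/2$:*

*(a) The dual gap function of $\mathrm{QVI}(a)$ has exactly one stationary point $\bar y$. This point satisfies $d_\alpha^*(\bar y)=0$ and (12), and $\bar x:=\nabla f_\alpha^*(\bar y)$ is the unique solution of $\mathrm{QVI}(a)$.*

*(b) For every $y^0\in\mathbb R^n$, the gradient method $y^{k+1}:=y^k-\alpha\nabla d_\alpha^*(y^k)$ converges R-linearly to $\bar y$. With at most $2d_\alpha^*(y^0)/(\alpha R^2)$ exceptions, its steps satisfy*
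$$d_\alpha^*(y^{k+1})\le\big(1-\alpha^2/C_\alpha^2\big)\,d_\alpha^*(y^k).$$

*(c) For every $x^0\in Z$, the projection method $x^{k+1}:=P_{S(x^k+a)}\big(x^k-\frac\mu{2L^2}F(x^k)\big)$ is well defined, and*
$$\|x^{k+1}-\bar x\|\le\Big(1-\frac{\mu^2}{3L^2}\Big)\|x^k-\bar x\|.$$

**Proof.** Apply Theorem 4.4 with $\kappa:=1/(45\chi)$. Since $404\cdot45^2<10^6$, we obtain (17), and all shifts under consideration are $\kappa$-regular.

(a) This follows from Propositions 4.5 (a) and 5.2. Note that $\bar y$ is stationary because $d_\alpha^*\ge0$.

(b) By Lemma 2.1 (a) and [18, Proposition 12.60], $\nabla h_\alpha^*$ is Lipschitz continuous with modulus $1/\alpha$. Since $-f_\alpha^*$ is concave, we have
$$d_\alpha^*(\tilde y)\le d_\alpha^*(y)+\nabla d_\alpha^*(y)^T(\tilde y-y)+\frac1{2\alpha}\|\tilde y-y\|^2\qquad\forall y,\tilde y.$$
With $e^k:=\nabla d_\alpha^*(y^k)$, this implies
$$0\le d_\alpha^*(y^{k+1})\le d_\alpha^*(y^k)-\frac\alpha2\|e^k\|^2,\qquad d_\alpha^*(y^k)\le\frac1{2\alpha}\|y^k-\bar y\|^2.$$
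Hence $\|e^k\|\ge R$ holds for at most $2d_\alpha^*(y^0)/(\alpha R^2)$ indices. For all other indices, (12) gives
$$2\alpha\,d_\alpha^*(y^k)\le\|y^k-\bar y\|^2\le C_\alpha^2\|e^k\|^2\le\frac{2C_\alpha^2}\alpha\big(d_\alpha^*(y^k)-d_\alpha^*(y^{k+1})\big).$$
This proves both the stated decrease and the R-linear convergence.

(c) The iterates stay in $Z$, and $a+Z\subset\Omega$. For $\tau=\mu/(2L^2)$, the factor in Proposition 4.5 (b) is at most $1-(\frac38-\frac1{45})\mu^2/L^2$. $\square$

Markov's inequality gives $\mathbb P(\ell(\sigma\gamma)>1/2)\le2\sigma\omega$. Adding this to (17) yields the bound stated in the introduction. For linear constraints, the coupling parameter is easy to estimate.

**Example 5.4** Let $Z_0$ be compact and convex, let $B,C\in\mathbb R^{m\times n}$, and let
$$S(x):=\{z\in Z_0\mid Bz\le Cx+c\}.$$
The shift $a$ replaces $c$ by $c+Ca$. Suppose that some $\hat x\in Z_0$ satisfies each inequality in $B\hat x\le C\hat x+c$ with slack at least $\delta>0$. Then Assumption 4.1 (b) and (c) hold with $\ell(v):=2\|Cv\|_\infty/\delta$. The standard bound for Gaussian maxima gives
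$$\omega\le\frac2\delta\sqrt{2\log(2m)}\,\max_i\|C_i\|,$$
where the $C_i$ are the rows of $C$. This estimate involves neither $n$ nor the conditioning of $B$. $\Diamond$

## 6 Sharpness

In this section, we write $x=(x_0,x')\in\mathbb R\times\mathbb R^{n-1}$ with $n\ge2$. Let $\rho\ne0$ be any polyhedral seminorm on $\mathbb R^{n-1}$. For $\lambda>0$, consider
$$F(x):=x,\qquad S(x):=\{z\mid1+\lambda\rho(x')\le z_0\le3,\ \|z'\|\le1\}.\tag{18}$$
Assumption 4.1 holds with $\mu=L=1$, $R=3$, $\beta=4$, $\hat x=(1,0)$, and $\ell(v)=\lambda\rho(v')$. Hence $\omega=\lambda\,\mathbb E\rho(\gamma')$.

On the domain of $S$, condition (2) holds with a constant that tends to zero with $\lambda$. For $\ell(a)\le1/2$, the only solution of $\mathrm{QVI}(a)$ is $(1+\lambda\rho(a'),0)$. Nevertheless, these problems attain the order of (17).

**Theorem 6.1** *Fix $\rho$ and $\alpha,\sigma>0$, and consider (18). There are Borel sets $\mathcal B_\lambda\subset\{a\mid\ell(a)\le1/2\}$ with*
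$$\liminf_{\lambda\downarrow0}\frac{\mathbb P(\sigma\gamma\in\mathcal B_\lambda)}{\omega/\sigma}\ge\alpha$$
*such that, for every $a\in\mathcal B_\lambda$, the dual gap function of $\mathrm{QVI}(a)$ has a local minimum with positive value.*

**Proof.** For an edge $E=[v_1,v_2]$ of the polytope $K_\rho$, let
$$W_E:=\{\eta\in\mathbb R^{n-1}\mid\partial\rho(\eta)=E\},\qquad|E|:=\|v_1-v_2\|.$$
The set $W_E$ is relatively open in the hyperplane $(v_1-v_2)^\perp$, and the normal derivative of the piecewise linear function $\rho$ jumps by $|E|$ across it. Let $\varphi$ be the density of $\sigma\gamma'$. Integration by parts and the identity $\nabla\rho(\eta)^T\eta=\rho(\eta)$ give
$$\sum_E|E|\int_{W_E}\varphi\,d\mathcal H^{n-2}=-\int\nabla\rho^T\nabla\varphi\,d\eta=\frac1{\sigma^2}\int\rho\,\varphi\,d\eta=\frac{\mathbb E\rho(\gamma')}\sigma,$$
where $\mathcal H^{n-2}$ is the surface measure. Choose compact sets $W_E^0\subset W_E$ that carry at least half of this sum. For small $\lambda$, put
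$$\mathcal B_\lambda:=\bigcup_E\big\{a\ \big|\ a'=\eta-t(v_1-v_2),\ \eta\in W_E^0,\ 0<|t|<\alpha\lambda\big\}.$$
Up to null sets, the members of this union are slabs of thickness $2\alpha\lambda|E|$. For small $\lambda$, they are disjoint and lie in $\{\ell\le1/2\}$. The probability estimate follows from the continuity of $\varphi$.

Now fix $a\in\mathcal B_\lambda$, with corresponding $E$, $\eta$, and $t$, and put
$$s:=1+\lambda\rho(\eta),\qquad x^*:=\big(s,\ t(v_1-v_2)\big)\in X_a.$$
For small $\lambda$, uniformly in $a$, we have $s<3$, and both $(x^*)'$ and $(1-\frac1\alpha)(x^*)'$ have norm less than one. Near $x^*$, the set $X_a$ is therefore described by the two inequalities
$$1+\lambda v_i^T(x'+a')\le x_0\qquad(i=1,2),\tag{19}$$
both of which are active at $x^*$, and
$$\Phi_\alpha(x)=\frac\alpha2\Big(1+\lambda\rho(x'+a')-\big(1-\tfrac1\alpha\big)x_0\Big)^2.$$
The expression in parentheses equals $s/\alpha$ at $x^*$. Hence
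$$\begin{aligned}
\partial h_\alpha(x^*)&=\alpha x^*+\big\{s\big(\tfrac1\alpha-1,\lambda v\big)\ \big|\ v\in E\big\},\\
\partial f_\alpha(x^*)&=\big(\alpha+\tfrac1\alpha\big)x^*+\big\{\tau(-1,\lambda v)\ \big|\ \tau\ge0,\ v\in E\big\}.
\end{aligned}$$
Since $|t|<\alpha\lambda$ and $s\ge1$, the points
$$v^\pm:=\frac{v_1+v_2}2\pm\frac t{2\alpha\lambda s}(v_1-v_2)$$
lie in the relative interior of $E$. The vector
$$y^*:=\big(\alpha+\tfrac1\alpha\big)x^*+s(-1,\lambda v^-)=\alpha x^*+s\big(\tfrac1\alpha-1,\lambda v^+\big)$$
belongs to both subdifferentials. Thus $\nabla d_\alpha^*(y^*)=x^*-x^*=0$, and (3) gives
$$d_\alpha^*(y^*)=g_\alpha(x^*)=\frac{\|(x^*)'\|^2}{2\alpha}>0.$$

It remains to show that $y^*$ is a local minimum. We have $x^f(y)=P_{X_a}\big(y/(\alpha+\frac1\alpha)\big)$. The constraints (19) have linearly independent gradients, and both of their multipliers are positive at $y=y^*$. By continuity, both constraints are active at $x:=x^f(y)$ for all $y$ near $y^*$. Consequently, $x'-(x^*)'$ is orthogonal to $v_1-v_2$, and hence to $(x^*)'$. Using (3) again, we conclude that
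$$d_\alpha^*(y)\ge g_\alpha(x)=\frac{\|x'\|^2}{2\alpha}\ge\frac{\|(x^*)'\|^2}{2\alpha}=d_\alpha^*(y^*).\qquad\square$$

For $\alpha=1$ and $\lambda\downarrow0$, the bounds of Theorems 5.3 and 6.1 differ by an absolute factor, for every $n\ge2$ and every nonzero polyhedral $\rho$. In this sense, $\omega$ is the correct parameter.

The next two examples concern the hypotheses. The first shows that perturbing $b$ cannot replace the shift of $S$.

**Example 6.2** Let $n=2$, $F(x):=x+b$, $\lambda>0$, and
$$S(x):=\{z\mid1+\lambda|x'-z'|\le z_0\le3,\ |z'|\le1\}.$$
Assumption 4.1 holds with $\hat x=(1,0)$ and $\ell(v)=\lambda|v'|$. A point $(1,x')$ with $|x'|<1$ solves the QVI whenever $|x'+b'|\le\lambda(1+b_0)$. Hence, however small $\lambda$ is, there is a continuum of solutions for every $b$ with $\|b\|\le1/2$. $\Diamond$

The second shows that a small Lipschitz constant with respect to the Hausdorff distance cannot replace graph-convexity.

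**Example 6.3** Let $n=2$, $F(x):=x$, and $0<\lambda<1$. Put $c(t):=\lambda\sin(4\pi t/\lambda)$ and
$$S(x):=\{z\mid1-c(x')z'\le z_0\le3,\ |z'|\le\lambda\}.$$
This mapping has nonempty convex values and a bounded range, and it is Lipschitz continuous with modulus $4\pi\lambda$ in the Hausdorff distance. With $c=c(x'+a')$, we have $P_{S(x+a)}(0)=(1,c)/(1+c^2)$. The solutions of $\mathrm{QVI}(a)$ therefore correspond to the roots of
$$x'=\frac{c(x'+a')}{1+c(x'+a')^2}.$$
The interval $|x'|\le\lambda/2$ contains two full periods of the right-hand side, whose extreme values exceed $\lambda/2$ in absolute value. Hence there are at least three solutions for every shift $a$. $\Diamond$

## 7 Final Remarks

For strongly monotone affine QVIs whose constraint mapping has a closed convex graph and a bounded range, we have determined the worst-case order of the probability of spurious stationary points as the coupling tends to zero. Graph-convexity, which makes the dual gap function available in the first place, is also what makes these points rare. It forces the multiplier mapping $U$ to be monotone, and a monotone mapping with a narrow range can be steep only on a small set.

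The results give no information under strong coupling, and the numerical constants are too large to explain particular computations. The exact dependence on the regularization parameter also remains open. For large $\alpha$, the upper bound (17) grows like $\alpha^2$, whereas the lower bound in Theorem 6.1 grows like $\alpha$.
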